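# The Discrete Optimal Cost of Impossible Transfers in Interconnected Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how cheaply a variational integrator can perform a state transfer that the underlying mechanical system cannot. We consider mechanical systems on compact Lie groups, integrators of order $r$ with increments near the identity, and transfers in time $T$ that stay impossible when both end states are slightly perturbed. As the step $h$ tends to zero, the discrete control effort is at least $(24-o(1))\,r^2\log^2(1/h)/(\kappa^2\beta^2T^3)$, where $\kappa^2>0$ bounds the absolute curvature and $\beta$ is the input gain. The bound is attained, constant included, by a weightless Furuta pendulum with tuned inertias, discretised by the trapezoidal rule or its Lobatto–Galerkin extension of any even order. No control can reverse the sign of this pendulum's unactuated momentum, yet every such reversal has a discrete optimal solution once $h$ is small.

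## I. INTRODUCTION

A common way to plan a minimum-effort transfer between two states of a mechanical system is to replace the dynamics by a variational integrator [1] and solve the resulting finite-dimensional problem [2]. Nair and Banavar [3] developed this approach for interconnected systems, whose configuration group is a product of an actuated and an unactuated factor. They derived necessary conditions for optimality, assuming that all increments are close to the identity. They left existence open and suggested approaching it through controllability.

The convergence theorems of [2], [4] concern free terminal states. For fixed terminal states, Bourdin and Trélat [5] give conditions under which a reachable target stays reachable when the control is sampled. In the opposite direction, Elliott [6] found uncontrollable planar bilinear systems whose Euler discretisations are controllable. Further examples, including some in every dimension, appear in [7], [8]. These examples are qualitative. We know of no earlier sharp estimate of what such a spurious transfer costs.

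In this article, we prove a lower bound on that cost for systems on compact groups. It grows only like $\log^2(1/h)$, with a constant given by curvature. We then give a mechanism that attains the bound on half of all boundary conditions and for every horizon. Its discrete minimisers exist, their increments tend to the identity, and halving the step changes their cost by a factor that tends to one. Nevertheless, no physical motion has end states near theirs. An existence theorem for the problem of [3] therefore cannot in general certify physical feasibility, even approximately.

Section II fixes the systems and integrators. Section III poses the control problem and states the lower bound. Section IV presents the example, and Section V concludes. The proofs are collected in the appendix.

## II. VARIATIONAL INTEGRATORS FOR INTERCONNECTED SYSTEMS

Let $G=G_a\times G_u$ be a compact connected Lie group and let $\mathcal L=\frac12|\dot g|^2-V(g)$. The metric and the potential are smooth, and no invariance is assumed. The Legendre transform identifies a state $z=(g,v)\in TG$ with $(g,\mu_a,\mu_u)\in G\times\mathfrak g_a^*\times\mathfrak g_u^*$. A generalised force $u\in\mathfrak g_a^*$ produces the motion

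$$\nabla_t\dot g=-\operatorname{grad}V+B(g)u, \tag{1}$$

where $B(g)u$ is the velocity with momentum $(u,0)$. Fix a Euclidean norm on $\mathfrak g_a^*$ and set $\beta=\max_g\|B(g)\|$. Let $\kappa\ge0$ be such that all sectional curvatures lie in $[-\kappa^2,\kappa^2]$. We write $\varphi_t$ for the unforced flow and $\operatorname{dist}$ for the Sasaki distance on $TG$.

Let $\mathcal L_d(g_k,f_k)$ be a smooth discrete Lagrangian with step $h$, where $g_{k+1}=g_kf_k$. Its unforced Legendre transforms $\mathbb F^-\mathcal L_d$ and $\mathbb F^+\mathcal L_d$ are states over $g_k$ and $g_{k+1}$ respectively. Let $K_a$ be the kick that adds $a\in\mathfrak g_a^*$ to $\mu_a$. With the trapezoidal control forces of [3], the discrete Hamilton's equations read

$$K_{hu_k/2}\,z_k=\mathbb F^-\mathcal L_d(g_k,f_k),\qquad z_{k+1}=K_{hu_{k+1}/2}\,\mathbb F^+\mathcal L_d(g_k,f_k). \tag{2}$$

## III. DISCRETE OPTIMAL CONTROL PROBLEM

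**Key Assumption:** The increments $f_k$ are restricted to a compact neighbourhood $U$ of the identity on which the integrator has order $r\ge1$. This means that there are constants $c,C,m>0$ such that

$$\operatorname{dist}\big(\mathbb F^+\mathcal L_d(g,f),\varphi_hz\big)\le Ch^{r+1}(1+|v|)^m \tag{3}$$

whenever $f\in U$, $z=(g,v)=\mathbb F^-\mathcal L_d(g,f)$ and $h(1+|v|)\le c$.

Fix $T>0$ and states $z^0,z^f$. For $h=T/N$, the problem is

$$\mathcal J_h=\inf\Big\{\frac h2\sum_{k=0}^{N}|u_k|^2\ :\ (2)\text{ holds},\ f_k\in U,\ z_0=z^0,\ z_N=z^f\Big\}, \tag{4}$$

with $\inf\emptyset=\infty$. The cost is the one used in the examples of [3], multiplied by $h$ and with $u_N$ also charged.

Call $(z^0,z^f)$ *forbidden* if it is not a limit of pairs $(z(0),z(T))$ of end states of solutions of (1). The controls in this definition may be arbitrarily large. Throughout, $\Lambda=\log(1/h)$.

### Lower Bound for Forbidden Transfers

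**Theorem 1.** *Let a system as in Section II satisfy the Key Assumption, and let $(z^0,z^f)$ be forbidden. If $\kappa>0$, then as $h\to0$,*

$$\mathcal J_h\ \ge\ \frac{24\,r^2}{\kappa^2\beta^2T^3}\,\Lambda^2-O(\Lambda^{3/2}).$$

*If $\kappa=0$, then $\mathcal J_h\ge c\Lambda^4$ for some $c>0$ and all small $h$.*

If $u_N$ is left uncharged as in [3], the theorem holds with $6$ in place of $24$. The next section shows that the leading term for problem (4) with $\kappa>0$ is best possible.

## IV. EXAMPLE: A Weightless Furuta Pendulum

Consider a motor-driven arm with angle $\vartheta$, carrying a free pendulum with angle $\phi$ whose hinge axis lies along the arm. Without gravity, the Lagrangian is

$$\tfrac12\big(J_0+I_2\sin^2\phi+I_3\cos^2\phi\big)\dot\vartheta^2-J_1\dot\vartheta\dot\phi\cos\phi+\tfrac12I_1\dot\phi^2 .$$

Here $I_1,I_2,I_3$ are the pendulum's principal moments at the hinge, with $I_1$ about the hinge axis and $I_3$ about the line to its centre of mass. The constant $J_0$ is the inertia of the loaded arm, and $J_1$ is proportional to the arm's length.

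We tune the mechanism so that $I_1(I_3-I_2)=J_1^2$. This can be done by giving the pendulum a wide crossbar and then choosing the length of the arm. Put $\theta=J_1\vartheta/I_1$ and $y=\phi+\pi/2$. Up to a constant factor, the Lagrangian on $G=S^1\times S^1$ becomes

$$\mathcal L=\tfrac12\dot\theta^2+\tfrac I2(\dot y-\dot\theta\sin y)^2,\qquad I>0. \tag{5}$$

The control $u$ acts on $\theta$, whose period plays no role. Set $\omega=\dot\theta$ and $p=\dot y-\dot\theta\sin y$. Then $\mu_u=Ip$, $\mu_a=\omega-Ip\sin y$, and

$$\dot\theta=\omega,\quad \dot y=p+\omega\sin y,\quad \dot p=-\omega p\cos y,\quad \dot\omega=u+Ip^2\cos y. \tag{6}$$

No control changes the sign of $p$. Hence every pair of states with $p^0p^f<0$ is forbidden, for every $T$.

The covector $d\theta$ has unit length, so $\beta=1$. The unit geodesic field $X=\partial_\theta+\sin y\,\partial_y$ has divergence $\cos y$. By the Riccati equation, the curvature is $-X(\cos y)-\cos^2y=-\cos2y$, so we take $\kappa=1$.

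Write $q=(\theta,y)$ and $\Delta q_k=q_{k+1}-q_k$. The trapezoidal discrete Lagrangian is

$$\mathcal L_d=\tfrac h2\big[\mathcal L(q_k,\Delta q_k/h)+\mathcal L(q_{k+1},\Delta q_k/h)\big]. \tag{7}$$

It is the case $s=1$ of the Lobatto–Galerkin family [1]

$$\mathcal L_d=h\sum_{i=0}^sb_i\,\mathcal L\big(\gamma(c_i),\dot\gamma(c_i)/h\big),\qquad r=2s. \tag{8}$$

Here $(b_i,c_i)$ is the $(s+1)$-point Lobatto rule on $[0,1]$. The curve $\gamma$ is the short polynomial of degree at most $s$ from $q_k$ to $q_{k+1}$ that makes the sum stationary.

The formulas printed in the examples of [3] evaluate the Lagrangian at the left end point only. Applying that rule to the equivalent Lagrangian $\mathcal L+I\frac d{dt}\sin y$ gives, up to a telescoping term,

$$\mathcal L_d=h\mathcal L(q_k,\Delta q_k/h)+I(\Delta y_k\cos y_k+\sin y_k-\sin y_{k+1}),\qquad r=1. \tag{9}$$

### Attainment of the Bound

**Theorem 2.** *Discretise (5) by (8) with any $s\ge1$, or by (9), and take $U$ sufficiently small. For every $T>0$ and every pair of states with $p^0p^f<0$, problem (4) has a minimiser for all small $h$, and*

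$$\lim_{h\to0}\frac{\mathcal J_h}{\log^2(1/h)}=\frac{24\,r^2}{T^3}.$$

*Every minimiser satisfies $\max_k|\Delta q_k|=O(h\log(1/h))$, so the constraint $f_k\in U$ is inactive.*

For the trapezoidal rule (7), the limit is $96/T^3$. In every case $\mathcal J_{h/2}/\mathcal J_h\to1$.

The idea is to spin the arm at a rate of order $\Lambda$. While the pendulum stays near $y=0$, turning $\theta$ through $r\Lambda$ shrinks $p$ to about $h^r$. The pendulum then swings to $y=\pi$, and during this swing the truncation error reverses the sign of $p$. A further turn through $r\Lambda$ brings $|p|$ back to order one. Turning through $2r\Lambda$ in time $T$, from rest to rest, costs $6(2r\Lambda)^2/T^3$.

The effect depends on the integrator. The left end point rule applied to (5) itself gives $p_k=p_{k+1}(1+\Delta\theta_k\cos y_k)$, which preserves the sign for small increments.

## V. Conclusion

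On compact groups, a forbidden transfer costs an integrator of order $r$ at least a constant times $r^2\log^2(1/h)$. A tuned Furuta pendulum attains the constant for $r=1$ and for every even $r$. In that example, doubling the order only quadruples the asymptotic cost of an impossible manoeuvre. We do not know whether the bound $\log^4(1/h)$ for flat metrics is attained.

## VI. APPENDIX

Below, $h$ is sufficiently small. The letters $c,C$ denote positive constants independent of $h$, which may change from line to line.

### Obtaining the lower bound

Take any trajectory feasible for (4), with cost $E$. Both claims of Theorem 1 follow from

$$\kappa\beta\sqrt{T^3E/24}+C(1+E^{1/4})\ge r\Lambda, \tag{10}$$

with $C$ independent of the trajectory. To prove (10), we may assume $E\le\Lambda^4$. Put $M=M_0+\sqrt E$, where $M_0\ge1$ is a constant fixed below.

*Step 1: speed and length.* For $0\le k<N$, write $x_k=\mathbb F^-\mathcal L_d(g_k,f_k)$ and $x_k^+=\mathbb F^+\mathcal L_d(g_k,f_k)$. Set $x_{-1}^+=z^0$ and $x_N=z^f$. By (2),

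$$x_k=K_{a_k}x_{k-1}^+,\qquad |a_k|\le h|u_k|\qquad(0\le k\le N).$$

Thus $\sum|a_k|\le C\sqrt E$ and $\max|a_k|\le\sqrt{2hE}=o(1)$.

Let $\sigma_k$ be the speed of $x_k$, and $\sigma_{-1}$ that of $z^0$. Speed is 1-Lipschitz for $\operatorname{dist}$ and changes at a bounded rate along $\varphi_t$. While $\sigma_k\le\Lambda^3$, estimate (3) applies and its right side is at most $h$. Induction therefore gives

$$|\sigma_k-\sigma_{k-1}|\le\beta|a_k|+Ch,\qquad \sigma_k\le CM, \tag{11}$$

and $\operatorname{dist}(x_k^+,\varphi_hx_k)\le\epsilon_h:=Ch^{r+1}M^m$.

Let $\ell=h\sum_{k=0}^{N-1}\sigma_k$. Summation by parts gives

$$\ell=\tfrac T2(\sigma_{-1}+\sigma_N)+\sum_{k=0}^N\big(\tfrac T2-kh\big)(\sigma_k-\sigma_{k-1}).$$

Since $h\sum(T/2-kh)^2=T^3/12+O(h)$, the Cauchy–Schwarz inequality yields

$$\ell\le\beta\sqrt{T^3E/6}+C. \tag{12}$$

*Step 2: weighted distances.* Split tangent vectors to $TG$ into horizontal and vertical parts $(J,J')$. Put $w_k=\kappa\sigma_k+\sqrt M$, and let $\operatorname{dist}_k$ be the distance of the metric $w_k^2|J|^2+|J'|^2$. Then $\operatorname{dist}\le\operatorname{dist}_k\le w_k\operatorname{dist}$. We need three estimates.

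1. By (11), $\operatorname{dist}_k$ and $\operatorname{dist}_{k-1}$ differ by a factor of at most $\exp(C(|a_k|+h)/\sqrt M)$.
2. The differential of $K_a$ sends $(J,J')$ to $(J,J'+\nabla_J(Ba))$. So $K_a$ has Lipschitz constant at most $\exp(C|a|/\sqrt M)$ for each $\operatorname{dist}_k$.
3. At states of speed at most $\sigma_k+3$, the differentials of $\varphi_{\pm h}$ have norm at most $e^{hw_k}$ for the $k$th metric.

For the third estimate, the Jacobi equation $J''=-R(J,v)v-\nabla_J\operatorname{grad}V$ gives

$$|J''|\le\big(\kappa^2(\sigma_k+4)^2+C\big)|J|\le w_k^2|J|$$

if $M_0$ is large enough. Hence $Q=w_k^2|J|^2+|J'|^2$ satisfies $|\dot Q|\le4w_k^2|J||J'|\le2w_kQ$.

*Step 3: comparison from the middle.* Choose $j<N$ such that both $h\sum_{0\le k<j}\sigma_k$ and $h\sum_{j\le k<N}\sigma_k$ are at most $\ell/2+1$. Define an exact motion with kicks, forwards and backwards from $j$, by

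$$\tilde x_j=x_j,\qquad \tilde x_{k+1}=K_{a_{k+1}}\varphi_h\tilde x_k.$$

Let $D_k=\operatorname{dist}_k(x_k,\tilde x_k)$. Apply the three estimates along shortest paths. If $D_k\le1$, they give

$$D_{k+1}\le\exp\Big(hw_k+\frac{C(|a_{k+1}|+h)}{\sqrt M}\Big)(D_k+w_k\epsilon_h).$$

If $D_{k+1}\le1$, the same inequality holds with $D_k$ and $D_{k+1}$ exchanged.

On either side of $j$, the exponents sum to at most $\kappa\ell/2+C\sqrt M$. Also $\sum w_k\epsilon_h\le Ch^rM^{m+1}$. Set

$$\eta=h^r\exp\big(\kappa\ell/2+C\sqrt M\big).$$

If $\eta\le1$, induction shows that $K_{-a_0}\tilde x_0$ and $\tilde x_N$ lie within $\eta$ of $z^0$ and $z^f$.

Replacing the kicks by short pulses shows that $(K_{-a_0}\tilde x_0,\tilde x_N)$ is a limit of end states of (1). As $(z^0,z^f)$ is forbidden, $\eta$ is bounded below by a positive constant. Together with (12), this proves (10). ∎

If $u_N$ is uncharged, (11) still holds for $k<N$, and the terminal condition gives $|a_N|\le CM$. Summing by parts against $T-kh$ replaces (12) by $\ell\le\beta\sqrt{2T^3E/3}+C$. Steps 2 and 3 are unchanged and give the constant $6$.

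### Expanding one step of the integrators

For system (5), put $\omega_k=\Delta\theta_k/h$, $p_k=\mu_{uk}/I$ and $\nu_k=\partial\mathcal L_d/\partial\Delta\theta_k$. Since $\theta$ is cyclic, the actuated part of (2) is

$$\mu_{ak}=\nu_k-hu_k/2,\qquad \mu_{a,k+1}=\nu_k+hu_{k+1}/2.$$

We may therefore prescribe the $\omega_k$ and recover the interior controls as $u_k=(\nu_k-\nu_{k-1})/h$.

**Proposition 1.** *For small $U$, the integrators (8) and (9) satisfy (3), with $|\Delta q_k|\le Ch|v|$. For $\omega_k=O(\Lambda)$, either of $(y_k,p_k)$ and $(y_{k+1},p_{k+1})$, with $|p|\le3$, determines the other smoothly, and*

$$y_{k+1}=y_k+h(p_k+\omega_k\sin y_k)+O(h^2\Lambda^2), \tag{13a}$$

$$p_{k+1}=p_k\big(1-h\omega_k\cos y_k+O(h^2\Lambda^2)\big)+h^{r+1}\omega_k^n\rho'(y_k)+O(h^{r+2}\Lambda^{n+1}), \tag{13b}$$

$$\nu_k=\omega_k-Ip_k\sin y_k+O(h\Lambda^2). \tag{13c}$$

*The last remainder also has first derivatives $O(h\Lambda^2)$ in $(\omega_k,y_k,p_k)$. Here $n\ge2$ is an integer. The function $\rho$ is smooth and periodic, vanishes at $0$ and $\pi$, and is nonnegative and not identically zero on $[0,\pi]$.*

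***Proof:*** At $\Delta q=0$ and $h=0$, the derivative of either scaled momentum $h\mu$ with respect to $\Delta q$ is the inertia matrix. The implicit function theorem gives the solvability statements and the bound on $\Delta q_k$.

*Order of (8).* The order is known [9], [10]. We repeat the argument because we need its dependence on velocity. By homogeneity, $\mathcal L_d=S(q,\Delta q)/h$, where $S$ is the critical value of

$$A(\gamma)=\sum b_i\mathcal L(\gamma(c_i),\dot\gamma(c_i)).$$

The Hessian of $A$ is uniformly positive definite near constant curves, so $\gamma$ and $S$ are smooth in the end points.

Put $\varepsilon=|\Delta q|$. Let $\gamma^E$ be the short geodesic on $[0,1]$ with the same end points, $S^E$ its action, and $\hat\gamma$ its interpolant at the nodes. Then $\hat\gamma-\gamma^E=O(\varepsilon^{s+1})$ in $C^s$, and $\hat\gamma^{(i)}=O(\varepsilon^i)$ for all $i\ge1$.

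The quadrature error is controlled by the $2s$th derivative of the integrand. At $\hat\gamma$, it is thus $O(\varepsilon^{2s+2})$ for the action and $O(\varepsilon^{s+2})$ for first variations along polynomials of degree at most $s$. Since $\gamma^E$ is critical for the exact action, $A(\hat\gamma)=S^E+O(\varepsilon^{2s+2})$ and $\nabla A(\hat\gamma)=O(\varepsilon^{s+1})$. Hence

$$\gamma-\gamma^E=O(\varepsilon^{s+1}),\qquad D:=S-S^E=O(\varepsilon^{r+2}). \tag{14}$$

The initial and final scaled momenta differ from those of $\gamma^E$ by $\partial_{\Delta q}D-\partial_qD$ and $\partial_{\Delta q}D$. Both errors are $O(\varepsilon^{r+1})$, and they agree up to $O(\varepsilon^{r+2})$. For the time-one flow, the derivative of final momentum with respect to initial momentum is $\mathrm{Id}+O(\varepsilon)$. The local error is therefore $O(\varepsilon^{r+1})$ in $q$ and $O(\varepsilon^{r+2}/h)$ in $\mu$. This proves (3).

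*Expansion of (8).* Let $\psi_t$ be the flow of $\dot y=\sin y$. Put $d=\Delta\theta_k$, $y=y_k$ and $\zeta=y_{k+1}-\psi_d(y)$, and write $S=\frac12d^2+IW(d,y,\zeta)$. Then

$$hp_{k+1}=W_\zeta,\qquad hp_k=\psi_d'(y)W_\zeta-W_y,\qquad h\nu_k=d+I\big(W_d-W_\zeta\sin\psi_d(y)\big).$$

For $\zeta=0$, the geodesic is $t\mapsto(\theta_k+td,\psi_{td}(y))$. It has $p=0$ and action $d^2/2$. By (14) and Taylor's theorem,

$$W=\tfrac12\zeta^2(1+O(\varepsilon))+\zeta\,O(\varepsilon^{r+1})+d^{r+2}\rho(y)+O(d^{r+3})$$

for some smooth $\rho$, with smooth remainders. Consequently,

$$\zeta=hp_k(1+O(\varepsilon))+O(\varepsilon^{r+1}),\qquad W_y=O(|\zeta|\varepsilon^2)+d^{r+2}\rho'(y)+O(\varepsilon^{r+3}).$$

Now use $\psi_d'(y)=1+d\cos y+O(d^2)$ and $\varepsilon=O(h\Lambda)$. This gives (13) with $n=r+2$. The remainder in (13c) is $h^{-1}$ times a smooth function of $(h\omega_k,y_k,hp_k)$ vanishing to second order in its first and last arguments. This gives the derivative bound.

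*Properties of $\rho$ for (8).* Take $\zeta=0$ and write $\gamma=(\Theta,Y)$. The rule integrates $\dot\Theta$ exactly, so

$$2IW=\sum_ib_i\big[(\dot\Theta-d)^2+I(\dot Y-\dot\Theta\sin Y)^2\big]_{t=c_i}. \tag{15}$$

The weights are positive, so $\rho\ge0$. If $\sin y=0$, the straight segment makes (15) vanish, so $\rho(y)=0$.

Suppose now that $\rho(y)=0$. Then both squared expressions in (15) have absolute value $o(|d|^{s+1})$ at all nodes. By (14), so does $\dot Y-\frac{\partial}{\partial t}\psi_{td}(y)$. The $s$th divided difference over the nodes annihilates $\dot Y$, and we obtain $\partial_t^{s+1}\psi_t(y)|_{t=0}=0$. This function of $y$ has derivative $1$ at $y=0$, because $\psi_t'(0)=e^t$. Hence $\rho(y)>0$ for small $y>0$.

*The integrator (9).* Write $\Delta y_k=h(\xi+\omega_k\sin y_k)$. The equations are

$$p_k=\xi(1+h\omega_k\cos y_k)+\Delta y_k\sin y_k,\qquad p_{k+1}=\xi+\cos y_k-\cos y_{k+1},$$

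and $\nu_k=\omega_k-I\xi\sin y_k$. They agree with an Euler step up to $O(h^2(1+|v|)^3)$, which gives (3). They also give

$$\xi=\frac{p_k-h\omega_k\sin^2y_k}{1+h\omega_k\cos y_k+h\sin^2y_k},$$

$$p_{k+1}-p_k=\big(\tfrac12\Delta y_k^2-h\omega_k\xi\big)\cos y_k+O(|\Delta y_k|^3).$$

Substitution yields (13) with $n=2$ and $\rho=\frac12\sin^3y$. ∎

### Reversing the momentum

Let $Z_\pm$ be the compact set of states with $1\le\pm p\le2$ and $|\omega|\le1$.

**Proposition 2.** *Fix $\tau,\epsilon>0$ and put $N'=\lfloor\tau/h\rfloor$. For small $h$, there is a solution of (2) with $2N'$ steps from some state of $Z_+$ to some state of $Z_-$. Its increments are $O(h\Lambda)$, its first and last controls vanish, and its cost is at most $(3r^2/\tau^3+\epsilon)\Lambda^2$. The same holds from $Z_-$ to $Z_+$.*

***Proof:*** The parabola $3r(\tau^2-t^2)/(2\tau^3)$ has integral $r$ over each half of $[-\tau,\tau]$. Perturb it slightly to a smooth function $\Omega$, positive inside the interval and zero at its ends, with

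$$\int_{-\tau}^0\Omega=\int_0^\tau\Omega=r,\qquad \dot\Omega(0)>0,\qquad \frac12\int\dot\Omega^2<\frac{3r^2}{\tau^3}+\frac\epsilon2 .$$

Let $\chi_\pm$ be smooth bumps of integral one supported in $\pm(\tau/3,2\tau/3)$. Set

$$\omega(t)=\Lambda(\Omega+\lambda_-\chi_-+\lambda_+\chi_+),\qquad |\lambda_\pm|\le\lambda_0.$$

Fix $\lambda_0>0$ so small that $\omega\ge\Lambda\Omega/2$ and the strict inequality above holds for $\omega/\Lambda$. Prescribe $\omega_k=\omega(kh)$ for $-N'\le k<N'$. We construct the trajectory outwards from $k=0$.

*Step 1: the change of sign.* This is a Melnikov-type computation. Let $t_*=k_*h$ be the first grid point after $\Lambda^{-1/2}$. On $[-t_*,t_*]$, both $\omega$ and $\dot\omega$ lie between $c\Lambda$ and $C\Lambda$, and neither depends on $\lambda_\pm$. Consider

$$\dot Y=\omega\sin Y,\quad Y(0)=\pi/2,\qquad \dot P=-\omega P\cos Y+\omega^n\rho'(Y). \tag{16}$$

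We have $\sin Y=1/\cosh\int_0^t\omega$. Thus $Y(-t_*)\to0$, $Y(t_*)\to\pi$ and

$$e^{-C\sqrt\Lambda}\le\sin Y(\pm t_*)\le e^{-c\sqrt\Lambda}.$$

Also $\frac d{dt}(P\sin Y)=\omega^{n-1}\frac d{dt}\rho(Y)$, so

$$\big[P\sin Y\big]_{-t_*}^{t_*}=\big[\omega^{n-1}\rho(Y)\big]_{-t_*}^{t_*}-(n-1)\int_{-t_*}^{t_*}\omega^{n-2}\dot\omega\,\rho(Y)\,dt=:-2\Gamma .$$

The boundary term is $o(1)$ because $\rho(0)=\rho(\pi)=0$. Since $0<\dot Y\le C\Lambda$, the integral is at least $c\Lambda^{n-2}\int_0^\pi\rho$. Hence $c\le\Gamma\le C\Lambda^n$. Choose the solution $P$ for which $P\sin Y=\mp\Gamma$ at $\pm t_*$.

Start the recursion from $y_0=\pi/2$ and $p_0=h^rP(0)$, and run it in both directions. For $|k|\le k_*$, apply the discrete Gronwall inequality three times, each time with growth factor $e^{C\Lambda t_*}\le e^{C\sqrt\Lambda}$. First, (13b) gives $|p_k|\le h^re^{C\sqrt\Lambda}$. Next, (13a) gives $|y_k-Y(kh)|\le he^{C\sqrt\Lambda}$. Finally, (13b) gives $|h^{-r}p_k-P(kh)|\le he^{C\sqrt\Lambda}=o(1)$. Therefore

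$$y_{-k_*}=o(1),\qquad y_{k_*}=\pi+o(1),\qquad e^{c\sqrt\Lambda}\le\mp h^{-r}p_{\pm k_*}\le e^{C\sqrt\Lambda}. \tag{17}$$

*Step 2: amplification.* Continue forwards from $k_*$ as long as $|p_k|\le2$. All estimates are uniform in $k$ and $\lambda_+$. While $|y_k-\pi|\le1$, (13a) gives

$$|y_{k+1}-\pi|\le(1-h\omega_k/2)|y_k-\pi|+3h.$$

Fix a small $\eta>0$. On $[t_*,\tau-\eta]$ we have $\omega\ge6/\eta$ for small $h$, so $|y_k-\pi|\le\eta$ persists there. In the remaining time this distance grows by at most $3(\eta+h)$. As $\eta$ is arbitrary, $\cos y_k=-1+o(1)$ throughout.

While $|p_k|\ge\frac12|p_{k_*}|$, (17) shows that the last two terms of (13b) are $o(h)|p_k|$. So

$$\log(p_{k+1}/p_k)=(1+o(1))h\omega_k+o(h). \tag{18}$$

Since $\omega_k\ge0$, induction shows that this lower bound on $|p_k|$ persists. It also shows that $p_k<0$ and that $|p_l|\ge(1-o(1))|p_k|$ for $l\ge k$.

Summing (18) and using (17), we get $\log|p_k|\le(\lambda_++o(1))\Lambda$. Equality holds at $k=N'$ if the recursion gets that far. Consider the set of $\lambda_+\in[-\lambda_0,\lambda_0]$ for which $|p_k|<2$ up to $k=N'$. It is relatively open, contains $-\lambda_0$ and omits $\lambda_0$. At a relative boundary point, continuity gives $\max_{k_*\le k\le N'}|p_k|=2$. Hence $-2\le p_{N'}\le-1$.

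Backwards from $-k_*$, the point $y=0$ is attracting, and (18) holds with $p_k/p_{k+1}$ in place of $p_{k+1}/p_k$. The same argument selects $\lambda_-$ with $1\le p_{-N'}\le2$. The two choices are independent.

*Step 3: the cost.* Put $u_{\pm N'}=0$, and $u_k=(\nu_k-\nu_{k-1})/h$ otherwise. By (13a) and (13b),

$$p_{k+1}\sin y_{k+1}-p_k\sin y_k=hp_k^2\cos y_k+o(h).$$

Thus (13c) and its derivative bound give $u_k=\dot\omega(kh)+O(1)$. The cost is $\frac12\int\dot\omega^2+O(\Lambda)$, as required. The end states have $\omega=o(1)$, so they lie in $Z_+$ and $Z_-$.

Choosing $\dot\Omega(0)<0$ reverses the sign of $\Gamma$ and gives the opposite transfer. ∎

### Matching the boundary conditions

The next proof combines fast motions of the actuated coordinate, as in [11], with the usual Brouwer argument, as in [5].

**Proposition 3.** *Let $Z$ be a compact subset of $\{p>0\}$ or of $\{p<0\}$, and let $\delta>0$. There is a $C$ such that, for small $h$ and any integer $l$ with $|lh-\delta|\le2h$, any two states of $Z$ are joined by $l$ steps of (2) with $f_k\in U$, $|u_k|\le C$ and $u_0=u_l=0$.*

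***Proof:*** We first work with (6). By its symmetry $(y,p)\mapsto(-y,-p)$, assume $p>0$.

*Approximate steering in any positive time.* Every smooth $\omega(t)$ is produced by some control, and its end values can be adjusted on arbitrarily short intervals. Two moves can thus be approximated as closely as we wish:

- A *coast* has $\omega=0$ and moves $y$ at the constant rate $p$.
- A *turn* through $\alpha$ takes no time and sends $(\theta,y,p)$ to $(\theta+\alpha,\psi_\alpha(y),p/\psi_\alpha'(y))$. It preserves $p\sin y$. It multiplies $p$ by $e^{-\alpha}$ at $y=0$ and by $e^\alpha$ at $y=\pi$.

After a short coast, $\sin y\ne0$. A long turn then makes $p$ as large as we like, and a coast of duration at most $2\pi/p$ reaches $y=0$. So the initial state reaches some $(\theta_1,0,p_1)$ in arbitrarily short time. In the same way, the target is reached in arbitrarily short time from some $(\theta_2,\pi,p_2)$.

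Join these two points by a turn $\alpha_1$, a coast and a turn $\alpha_2$, where

$$\alpha_2-\alpha_1=\log(p_2/p_1),\qquad \alpha_1+\alpha_2=\theta_2-\theta_1\ \text{ modulo the period of }\theta.$$

Subtracting a large multiple of the period from both angles makes the coasting rate $p$ arbitrarily large. One of the possible coasting times $(2i+1)\pi/p$ then falls just short of the time available. A final short coast uses up the difference.

*Exact steering.* Let $z,z'\in Z$. On $[\delta/2,\delta]$, choose a motion that ends at $z'$ and begins with a coast on $[\delta/2,t_1]$. Call its initial state $z''$.

Along this coast, the variations of $\theta,p,y$ at $t_1$ are the integrals of the variation of $\omega$ against

$$1,\qquad -p\cos y(t),\qquad \sin y(t)-(t_1-t)p\cos y(t).$$

These functions are linearly independent, and the variation of $\omega(t_1)$ is free. Hence some four-parameter family of controls has an end-point map that is a local diffeomorphism onto a neighbourhood of $z'$. By Brouwer's theorem, every continuous map uniformly close to it on a small ball covers a fixed neighbourhood of $z'$.

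Precede this family by a fixed control on $[0,\delta/2]$ that steers $z$ sufficiently close to $z''$. Sample the controls and set $u_0=u_l=0$. By (3), the discrete trajectories converge uniformly to the continuous ones for this bounded, piecewise continuous family. So for small $h$, all states near $z$ are steered exactly to all states near $z'$. A finite cover of $Z\times Z$ finishes the proof. ∎

***Proof of Theorem 2:*** Write $T=2\tau+2\delta$ with $\tau,\delta>0$. Take the trajectory of Proposition 2 in the required direction, and divide the remaining $N-2N'$ steps as evenly as possible. Proposition 3 joins $z^0$ to its start, and its end to $z^f$, at bounded cost. The controls vanish at both junctions, so the three pieces form a solution of (2). Thus

$$\limsup_{h\to0}\mathcal J_h/\Lambda^2\le3r^2/\tau^3+\epsilon .$$

Letting $\epsilon\to0$ and $\tau\to T/2$ gives the upper limit $24r^2/T^3$. Theorem 1, with $\kappa=\beta=1$, gives the matching lower limit.

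The feasible trajectories costing no more than the one constructed form a nonempty compact set, so a minimiser exists. By (11), its speeds are $O(\Lambda)$. By Proposition 1, its increments are $O(h\Lambda)$. ∎
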